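# On the Generic Sufficiency of Cut-Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subset\mathbb R^q$ be a nonempty closed set that avoids the origin, and let $R$ be a $q\times n$ matrix with $n\ge q\ge 2$. Cornuéjols, Wolsey, and Yıldız proved that cut-generating functions yield all cuts for $\{x\ge0: Rx\in S\}$ when $S\subset\operatorname{cone}R$. We fix $S$ and ask how often this conclusion holds without their hypothesis. For every $S$ and almost every $R$, cut-generating functions yield all cuts apart from a null subset of the tight ones. If $S$ is semialgebraic, or if $q=2$, they yield all cuts for almost every $R$. In contrast, for each $q\ge3$ we construct a compact $S$ for which the hypothesis $S\subset\operatorname{cone}R$ is necessary at almost every feasible $R$.

**Keywords:** Mixed Integer Programming, Separation, Intersection Cuts, Genericity, Calmness
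**Mathematics Subject Classification:** 90C11, 90C26, 90C31

## 1 Introduction

The objects of this note are the sets

$$X(R,S):=\{x\in\mathbb R^n_+ : Rx\in S\},\tag{1}$$

where $R=[r_1,\dots,r_n]$ is a real $q\times n$ matrix and $S\subset\mathbb R^q$ is nonempty and closed with $0\notin S$. This model [Joh81, CCD+15] covers corner relaxations of integer programs as well as relaxations of complementarity problems. A *cut* is an inequality $c^\top x\ge1$ valid for $X(R,S)$. We write $\mathcal C(R)\subset\mathbb R^n$ for the set of coefficient vectors of cuts. Its interior consists of the cuts that stay valid when all coefficients are slightly decreased. We call the remaining cuts *tight*.

A sublinear function $\rho:\mathbb R^q\to\mathbb R$ with $\rho\ge1$ on $S$ gives the cut $\sum_j\rho(r_j)x_j\ge1$ for every $R$. These functions are the representations of closed, convex, $S$-free neighborhoods of the origin, and every cut-generating function is dominated by one of them [CCD+15]. Their cuts are the *$S$-intersection cuts*. The cuts dominated by an $S$-intersection cut form the set

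$$\mathcal I(R):=\{c:\ \text{some sublinear }\rho:\mathbb R^q\to\mathbb R\text{ has }\rho\ge1\text{ on }S\text{ and }\rho(r_j)\le c_j\text{ for all }j\}.$$

Cut-generating functions are *sufficient* for $R$ if $\mathcal I(R)=\mathcal C(R)$.

Sufficiency can fail, as the following variant of an example in [CCD+15] shows. Let $S=\{(0,1)\}\cup(\mathbb R\times\{-1\})$ and let $R$ be the identity. Then $X(R,S)=\{(0,1)\}$, so $(-1,2)\in\operatorname{int}\mathcal C(R)$. However, $1\le\rho(\lambda,-1)\le\lambda\rho(r_1)+\rho(0,-1)$ for all $\lambda>0$ forces $\rho(r_1)\ge0$. The next theorem, which extends results of [Zam09, CCZ10, CCD+15], excludes such examples.

**Theorem 1.1** ([CWY15]). *If $S\subset\operatorname{cone}R$, then $\mathcal I(R)=\mathcal C(R)$.*

Later, [KS16] studied relaxed cut-generating functions, which need not be finite everywhere. [KY15] gave further sufficient conditions, and also necessary conditions, for a given pair $(R,S)$.

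A cut-generating function is designed for one set $S$ and then applied to many matrices. It is therefore natural to ask *how large the set of matrices for which sufficiency fails can be*. To our knowledge this question has not been considered. The hypothesis of Theorem 1.1 fails on an open set of matrices, whatever $S$ is. On the other hand, the example above relies on a coincidence: $r_1$ is parallel to a line in $S$.

Throughout, we assume $n\ge q\ge2$, and "almost every" refers to Lebesgue measure on $\mathbb R^{q\times n}$. Our first result needs no further assumption on $S$.

**Theorem 1.2.** *For every $S$ and almost every $R$, we have $\operatorname{int}\mathcal C(R)\subset\mathcal I(R)$, and $\mathcal C(R)\setminus\mathcal I(R)$ has $(n-1)$-dimensional Hausdorff measure zero. In particular, for almost every $R$, the $S$-intersection cuts define the same subset of $\mathbb R^n_+$ as all cuts do.*

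In two important cases no cut is missed.

**Theorem 1.3.** *Cut-generating functions are sufficient for almost every $R$ in each of the following cases.*

1. *$S$ is semialgebraic. In this case the exceptional matrices lie in the zero set of a nonzero polynomial.*
2. *$q=2$.*

With three or more rows and a general $S$, the opposite can happen: the hypothesis of Theorem 1.1 can be necessary.

**Theorem 1.4.** *For every $q\ge3$ there is a compact set $S\subset\mathbb R^q\setminus\{0\}$ with the following property. For every $n\ge q$ and almost every $R$ with $X(R,S)\ne\emptyset$, cut-generating functions are sufficient for $R$ if and only if $S\subset\operatorname{cone}R$.*

For this $S$, sufficiency fails almost everywhere on a nonempty open set of matrices. Thus the null set of cuts in Theorem 1.2 cannot be removed, and $q=2$ is the exact limit of Theorem 1.3 (2).

The proof of Theorem 1.1 in [CWY15] appends a column $r_0\in-\operatorname{ri}(\operatorname{cone}R)$ to $R$. We instead tilt all columns toward $r_0$. This gives an explicit perturbation of any matrix of rank $q$. The inclusion in Theorem 1.2 holds for all but countably many tilts, and for semialgebraic $S$ sufficiency holds for all but finitely many (Propositions 2.5 and 3.1).

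Several of our tools are adapted from other settings. Clarke [Cla76] used monotonicity of the value function to show that almost every perturbation of an inequality-constrained program is calm, and calmness is equivalent to exact penalization [Bur91]. Finiteness of the set of bad perturbations of a semialgebraic system appears in [BHP18]. These ideas drive Theorems 1.2 and 1.3 (1). Lemma 3.3 is a form of the Denjoy–Young–Saks theorem [Sak37], and Lemma 4.1 is inspired by constructions of dense forests [Bis11, ASW22]. Clarke's argument treats one objective at a time, whereas sufficiency concerns uncountably many cuts at once. Theorem 1.4 shows that this difference matters.

## 2 Proof of the Theorem for Arbitrary Sets

We begin with some notation. Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector, let $|\cdot|$ be the Euclidean norm, and let $\eta:=\min_{s\in S}|s|>0$. Given $R$, put $r_0:=-R\mathbf 1$ and define the *tilted matrices*

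$$R_t:=[r_1+tr_0,\dots,r_n+tr_0]=R(I-t\mathbf 1\mathbf 1^\top),\qquad t<1/n.$$

They have the same rank as $R$, and

$$R_t\mathbf 1=-(1-nt)r_0,\qquad (R_t)_u=R_{t+(1-nt)u}.\tag{2}$$

**Remark 2.1.** *A measurable set $\mathcal N\subset\mathbb R^{q\times n}$ is null if $\{t:R_t\in\mathcal N\}$ is null for every $R$ of rank $q$.*

*Proof.* The matrices of smaller rank form a null set because $n\ge q$. Write $R=\bar R+\bar r\mathbf 1^\top$ with $\bar R\mathbf 1=0$. Then $R_t=\bar R+(1-nt)\bar r\mathbf 1^\top$. Now apply Fubini's theorem, using polar coordinates for $\bar r$. ∎

Define the *depth* of $c\in\mathbb R^n$ as

$$d(R,c):=\inf_{x\in X(R,S)}\frac{c^\top x-1}{\mathbf 1^\top x}.$$

It equals $+\infty$ if $X(R,S)=\emptyset$. Otherwise it is finite, since $\eta\le(\mathbf 1^\top x)\max_j|r_j|$ on $X(R,S)$. The following facts are immediate from the definition.

**Remark 2.2.**

1. *$d(R,c+\lambda\mathbf 1)=d(R,c)+\lambda$ for all $\lambda\in\mathbb R$.*
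2. *$d(R,c')\ge d(R,c)-\|c-c'\|_\infty$.*
3. *$\mathcal C(R)=\{c:d(R,c)\ge0\}$ and $\operatorname{int}\mathcal C(R)=\{c:d(R,c)>0\}$.*

We call $(R,c)$ *calm* if there is an $L\ge0$ such that $d(R_t,c)\ge d(R,c)-Lt$ for all sufficiently small $t\ge0$. When $X(R,S)=\emptyset$, this means that $X(R_t,S)=\emptyset$ for all such $t$. Calmness is unaffected by adding a multiple of $\mathbf 1$ to $c$.

**Lemma 2.3.** *Suppose $R$ has rank $q$ and, for some $L\ge0$ and $0<\tau<1/n$, we have $d(R_t,c)\ge-Lt$ for all $t\in[0,\tau]$. Then $c\in\mathcal I(R)$. In particular, if $R$ has rank $q$, $c\in\mathcal C(R)$, and $(R,c)$ is calm, then $c\in\mathcal I(R)$.*

*Proof.* Let $\kappa:=|r_0|+\max_{j\ge1}|r_j|/\tau$ and $c_0:=\max\{L,\ \kappa/\eta+\|c\|_\infty/\tau\}$. We show that $c_0x_0+c^\top x\ge1$ is valid for $X([r_0,R],S)$. Take a point $(x_0,x)$ of this set and put $\sigma:=\mathbf 1^\top x$.

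Suppose first that $x_0\le\tau\sigma$. Then $\sigma>0$ because $0\notin S$. For $t:=x_0/\sigma$ we have $R_tx=r_0x_0+Rx\in S$. Hence $c^\top x-1\ge-Lt\sigma\ge-c_0x_0$.

Suppose now that $x_0>\tau\sigma$. Then $\eta\le|r_0x_0+Rx|\le\kappa x_0$ and $c^\top x\ge-\|c\|_\infty x_0/\tau$. Hence $c_0x_0+c^\top x\ge\kappa x_0/\eta\ge1$.

Since $-r_j=r_0+\sum_{i\ge1,\,i\ne j}r_i$ and $R$ has rank $q$, we have $\operatorname{cone}[r_0,R]=\mathbb R^q$. Theorem 1.1, applied to $[r_0,R]$, provides the required function $\rho$. ∎

**Lemma 2.4.** *If $\mathbf 1^\top c=0$, then $w_c(t):=d(R_t,c)/(1-nt)$ is a nonincreasing function of $t<1/n$.*

*Proof.* Let $t<t'<1/n$. For $x\in\mathbb R^n_+$ put

$$x':=x+\frac{t'-t}{1-nt'}(\mathbf 1^\top x)\mathbf 1.\tag{3}$$

Then $x'\ge0$, and (2) gives $R_{t'}x'=R_{t'}x-(t'-t)(\mathbf 1^\top x)r_0=R_tx$. Moreover, $c^\top x'=c^\top x$ and $(1-nt')\mathbf 1^\top x'=(1-nt)\mathbf 1^\top x$. So every value in the infimum defining $w_c(t)$ also occurs in the infimum defining $w_c(t')$. ∎

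**Proposition 2.5.** *If $R$ has rank $q$, then $\operatorname{int}\mathcal C(R_t)\subset\mathcal I(R_t)$ for all but countably many $t<1/n$.*

*Proof.* A monotone function with values in $(-\infty,+\infty]$ has countably many discontinuities. By Lemma 2.4 and Remark 2.2 (1), there is a countable set outside of which $t\mapsto d(R_t,c')$ is continuous for every $c'\in\mathbb Q^n$.

Take $t$ outside this set and $c\in\operatorname{int}\mathcal C(R_t)$. Choose a rational $c'\le c$ with $d(R_t,c')>0$. Then $d(R_{t'},c')>0$ for all $t'$ near $t$. By (2), Lemma 2.3 applies to $R_t$ with $L=0$. Hence $c'\in\mathcal I(R_t)$, and so $c\in\mathcal I(R_t)$. ∎

*Proof of Theorem 1.2.* Let $\mathcal N$ be the set of pairs $(R,c)\in\mathbb R^{q\times n}\times\mathbf 1^\perp$ that are not calm. We first check that $\mathcal N$ is measurable. For real $\alpha$, the set $\{d<\alpha\}$ is a projection of the $\sigma$-compact set

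$$\{(R,c,x):x\ge0,\ Rx\in S,\ c^\top x-1<\alpha\mathbf 1^\top x\},$$

so $d$ is a Borel function. Next, $\mathcal N$ is the intersection, over the integers $k>n$, of the projections of the Borel sets

$$\{(R,c,t):0\le t\le1/k,\ d(R_t,c)<d(R,c)-kt\}.$$

Thus $\mathcal N$ and its sections are analytic sets, hence Lebesgue measurable.

Fix $c\in\mathbf 1^\perp$ and $R$. By Lemma 2.4 and Lebesgue's theorem on monotone functions, for almost every $t$ the function $w_c$ is either identically $+\infty$ near $t$, or finite near $t$ and differentiable at $t$. In both cases $(R_t,c)$ is calm by (2). By Remark 2.1, the section of $\mathcal N$ at $c$ is null. Fubini's theorem now shows that, for almost every $R$, the set $N_R:=\{c:(R,c)\in\mathcal N\}$ is null in $\mathbf 1^\perp$.

Take such an $R$ of rank $q$. By Lemma 2.3,

$$\mathcal C(R)\setminus\mathcal I(R)\subset N_R+\mathbb R\mathbf 1,$$

and the right-hand side is null in $\mathbb R^n$. If $c\in\operatorname{int}\mathcal C(R)$, then $\{c'\in\mathcal C(R):c'\le c\}$ has positive measure. It therefore meets $\mathcal I(R)$, which gives $c\in\mathcal I(R)$.

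Consequently every vector in $\mathcal C(R)\setminus\mathcal I(R)$ has depth zero. If $X(R,S)=\emptyset$, there is no such vector. Otherwise these vectors lie in the image of $N_R$ under the Lipschitz map $c\mapsto c-d(R,c)\mathbf 1$, and this image has $(n-1)$-dimensional measure zero.

The last assertion follows because $c+\lambda\mathbf 1\in\mathcal I(R)$ for all $c\in\mathcal C(R)$ and $\lambda>0$. ∎

The assumption $n\ge q$ cannot be dropped. Let $S=b+\mathbb Z^q$ with $b\notin\mathbb Z^q$, and let $n<q$. For almost every $R$ the column space misses $S$, so $\mathcal C(R)=\mathbb R^n$. But every ray stays within bounded distance of $S$, so a finite sublinear function that is at least $1$ on $S$ is nonnegative. Hence $\mathcal I(R)\subset\mathbb R^n_+$.

## 3 Proof of Sufficiency for Semialgebraic and Planar Sets

We use the following standard facts (see, e.g., [Dri98]).

- A set defined by a first-order formula in semialgebraic sets is semialgebraic.
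- An infinite semialgebraic subset of $\mathbb R$ contains an open interval.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an interval is differentiable outside a finite set.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

Let $\mathcal B$ be the set of matrices $R$ such that $(R,c)$ fails to be calm for some $c\in\mathbb R^n$. By Lemma 2.3, cut-generating functions are sufficient for every $R\notin\mathcal B$ of rank $q$. If $S$ is semialgebraic, then so is $\mathcal B$, since its definition is first-order.

**Proposition 3.1.** *Suppose $S$ is semialgebraic and $R$ has rank $q$. Then $R_t\notin\mathcal B$, and hence $\mathcal I(R_t)=\mathcal C(R_t)$, for all but finitely many $t<1/n$.*

*Proof.* Otherwise $R_t\in\mathcal B$ for all $t$ in an open interval $J$. After shrinking $J$, we may assume that $X(R_t,S)$ is either empty for all $t\in J$ or nonempty for all $t\in J$. In the first case every pair $(R_t,c)$ with $t\in J$ is calm, a contradiction.

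In the second case, choose a semialgebraic map $t\mapsto c(t)$ on $J$ such that $(R_t,c(t))$ is never calm. The function $\psi(t):=d(R_t,c(t))$ is real-valued and semialgebraic. Pick $t\in J$ at which both $c(\cdot)$ and $\psi$ are differentiable. By Remark 2.2 (2), there is an $L$ such that

$$d(R_{t'},c(t))\ \ge\ \psi(t')-\|c(t')-c(t)\|_\infty\ \ge\ \psi(t)-L(t'-t)$$

for all $t'\ge t$ close to $t$. By (2), the pair $(R_t,c(t))$ is calm, again a contradiction. ∎

*Proof of Theorem 1.3 (1).* By Proposition 3.1 and Remark 2.1, $\mathcal B$ is null. Its union with the matrices of rank less than $q$ is a semialgebraic set with empty interior. This union contains all exceptional matrices. ∎

The next corollary applies to every $S$ described by finitely many polynomial inequalities together with integrality constraints on some coordinates.

**Corollary 3.2.** *Suppose $S_N:=S\cap[-N,N]^q$ is semialgebraic for every integer $N\ge1$. Then, for almost every $R$, every cut with positive coefficients belongs to $\mathcal I(R)$.*

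*Proof.* Almost every $R$ has rank $q$ and satisfies the conclusion of Theorem 1.3 (1) for all nonempty $S_N$. Let $c>0$ be a cut for such an $R$. Let $\gamma$ be the gauge of the full-dimensional polytope $\operatorname{conv}\{\pm r_j/c_j:1\le j\le n\}$. Choose $N$ so that $[-N,N]^q$ contains this polytope and meets $S$.

Since $c$ is a cut for $X(R,S_N)$, some finite sublinear $\rho$ satisfies $\rho\ge1$ on $S_N$ and $\rho(r_j)\le c_j$. We also have $\gamma\ge1$ on $S\setminus S_N$ and $\gamma(r_j)\le c_j$. The function $\max\{\rho,\gamma\}$ shows that $c\in\mathcal I(R)$. ∎

We now turn to $q=2$. Here a bound on one side of a ray of $\operatorname{cone}R$ almost always implies a bound on the other side.

**Lemma 3.3.** *Let $g:\mathbb R\to[-\infty,+\infty)$ be bounded above. There is a null set outside of which every $\beta\in\mathbb R$ has the following property. If $\gamma,L\in\mathbb R$ and $g(\theta)\le\gamma+L(\beta-\theta)$ for all $\theta\le\beta$ close to $\beta$, then there is an $M$ such that $g(\theta)\le\gamma+M(\theta-\beta)$ for all $\theta\ge\beta$ close to $\beta$.*

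*Proof.* For $a\in\mathbb Q$ and an integer $k\ge0$, consider the nondecreasing function

$$G_{a,k}(t):=\sup_{a\le\theta\le t}\big(g(\theta)+k\theta\big),\qquad t>a.$$

For almost every $\beta>a$, it is either identically $-\infty$ near $\beta$, or finite near $\beta$ and differentiable at $\beta$. Discard the exceptional points of all these countably many functions.

Let $\beta$ be a remaining point and let $\gamma,L$ be as in the statement. Take $k\ge L$ and a rational $a<\beta$ close to $\beta$. Then $G_{a,k}(\beta)\le\gamma+k\beta$. Hence there is an $M$ such that

$$g(\theta)+k\theta\le G_{a,k}(\theta)\le\gamma+k\beta+M(\theta-\beta)$$

for all $\theta\ge\beta$ close to $\beta$. Since $k\theta\ge k\beta$, the claim follows. ∎

*Proof of Theorem 1.3 (2).* Let $u_\theta:=(\cos\theta,\sin\theta)$ and

$$g(\theta):=\sup\{1/\lambda:\lambda>0,\ \lambda u_\theta\in S\},$$

with $\sup\emptyset=-\infty$. Then $g\le1/\eta$. A positively homogeneous $\rho$ is at least $1$ on $S$ exactly when $\rho(u_\theta)\ge g(\theta)$ for all $\theta$. Let $\Theta$ be a null set outside of which Lemma 3.3 holds both as stated and with left and right exchanged.

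For almost every $R$, the columns are pairwise linearly independent and none is a positive multiple of some $u_\theta$ with $\theta\in\Theta$. Fix such an $R$ and let $K:=\operatorname{cone}R$. If $K=\mathbb R^2$, Theorem 1.1 applies. Otherwise $K=\operatorname{cone}\{u_\alpha,u_\beta\}$ with $0<\beta-\alpha<\pi$ and $\alpha,\beta\notin\Theta$.

Let $c\in\mathcal C(R)$. The polyhedron $\{y:R^\top y\le c\}$ is nonempty because $K$ is pointed and the columns are nonzero. It has vertices because $R$ has rank two. Let $h$ be the support function of its vertex set. By linear programming duality,

$$h(r)=\min\{c^\top x:Rx=r,\ x\ge0\}\qquad\text{for } r\in K,$$

so $h$ is a finite sublinear extension of the function $h_c$ of [CWY15]. In particular, $h(r_j)\le c_j$ for all $j$, and $h\ge1$ on $S\cap K$.

The function $H(\theta):=h(u_\theta)$ is Lipschitz, say with constant $L$, and $g\le H$ on $[\alpha,\beta]$. Thus $g(\theta)\le H(\beta)+L(\beta-\theta)$ on $[\alpha,\beta]$. By Lemma 3.3,

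$$g(\theta)\le H(\theta)+(M+L)(\theta-\beta)$$

for all $\theta\ge\beta$ close to $\beta$. For these $\theta$ we have $\operatorname{dist}(u_\theta,K)=\sin(\theta-\beta)\ge(\theta-\beta)/2$. The same argument applies to the left of $\alpha$. In the remaining directions outside $K$, the distance $\operatorname{dist}(u_\theta,K)$ is bounded away from zero and $g-H$ is bounded above.

Therefore, for large $M'$, the sublinear function $\rho:=h+M'\operatorname{dist}(\cdot,K)$ satisfies $\rho(u_\theta)\ge g(\theta)$ for all $\theta$. Since $\rho(r_j)=h(r_j)\le c_j$, we obtain $c\in\mathcal I(R)$. ∎

## 4 Constructing a Set for Which the Cone Condition Is Necessary

Let $q\ge3$. Our set $S$ will consist of a smooth cap and a countable set of points accumulating on it. These points are arranged so that almost every hyperplane crossing the cap contains a special point of the cap. Near this point, the added points on one side of the hyperplane leave a tangent inequality valid after a finite rotation. Those on the other side rule out any Lipschitz extension of that inequality.

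The arrangement rests on the following lemma.

**Lemma 4.1.** *For every integer $k\ge1$ there are an integer $N_k\ge1$ and a function $\phi_k:\mathbb Z\to\mathbb R$ with the following property. For every $\alpha\in\mathbb R$, as $i$ ranges over any $N_k$ consecutive integers, the numbers $\phi_k(i)+\alpha i$ meet every open arc of length $1/(2k)$ in $\mathbb R/\mathbb Z$.*

*Proof.* Let $Q:=7k$. For $v=1,\dots,Q^2$, choose pairwise disjoint progressions $\{a_v+lv:0\le l<Q\}$ of nonnegative integers, and let the integer $P$ exceed all their terms. Put $\phi_k(a_v+lv):=l/Q$, put $\phi_k:=0$ elsewhere on $\{0,\dots,P-1\}$, and extend $\phi_k$ with period $P$. Let $N_k:=2P$.

Any $N_k$ consecutive integers contain a block $\{jP,\dots,jP+P-1\}$. By Dirichlet's approximation theorem, there is a $v\in\{1,\dots,Q^2\}$ such that $v\alpha$ is within $1/Q^2$ of an integer. For $i=jP+a_v+lv$, the number $\phi_k(i)+\alpha i$ is then within $1/Q$ of $\alpha(jP+a_v)+l/Q$ modulo $1$. As $l$ varies, these last points are equally spaced around the circle. So the midpoint of any arc is within $3/(2Q)<1/(4k)$ of one of our numbers. ∎

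Let $m:=q-1\ge2$, and let $D$ be the closed unit ball of $\mathbb R^m$. We write $z=(z',z_m)$ with $z'\in\mathbb R^{m-1}$. Starting from $\varepsilon_0:=1$, define for $k\ge1$

$$\delta_k:=\frac{\varepsilon_{k-1}}{N_k+m},\qquad\varepsilon_k:=\frac{\delta_k^2}{4},$$

$$Z_k:=D\cap\Big\{\big(\delta_k i,\ 2\varepsilon_k(\phi_k(i_1)+j)\big):i\in\mathbb Z^{m-1},\ j\in\mathbb Z\Big\}.$$

Each $Z_k$ is finite, $\varepsilon_k\le\delta_k/2$, and $\varepsilon_k$ decreases to $0$. Let $Z:=\bigcup_{k\ge1}Z_k$.

**Lemma 4.2.** *Let $\xi(z)=\pm(z_m-a^\top z'-b)$ be an affine function with no zero in $Z$. Let $U\subset\operatorname{int}D$ be a nonempty, relatively open subset of the hyperplane $\{\xi=0\}$. Then there are $p\in U$ and $L\ge0$ such that the following hold.*

1. *$\varepsilon_k\le|z-p|^2+L|\xi(z)|$ for all $k\ge1$ and all $z\in Z_k$ with $\xi(z)\le0$.*
2. *For all large $k$ there is a point $z^k\in Z_k$ with $0<\xi(z^k)<\varepsilon_k/k$ and $|z^k-p|\le(|a|+2)\varepsilon_k$.*

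*Proof.* For $w\in\mathbb R^{m-1}$, let $\hat w:=(w,a^\top w+b)$ be the corresponding point of the hyperplane. For a large $k_0$ there is a closed ball $B_{k_0}\subset\mathbb R^{m-1}$ of radius $\varepsilon_{k_0}$ such that, for all $w\in B_{k_0}$, the point $\hat w$ lies in $U$ and the ball of radius $\varepsilon_{k_0}$ around $\hat w$ lies in $D$. We construct nested closed balls $B_k$ of radius $\varepsilon_k$ for $k>k_0$.

Given $B_{k-1}$, choose $i^0\in\mathbb Z^{m-1}$ with $\delta_ki^0$ within $m\delta_k$ of its center. Consider the indices $i=i^0+(l,0,\dots,0)$ with $0\le l<N_k$. For each of them, the ball of radius $\varepsilon_k$ around $\delta_ki$ lies in $B_{k-1}$, because $(m+N_k)\delta_k=\varepsilon_{k-1}$. For $z=(\delta_ki,\,2\varepsilon_k(\phi_k(i_1)+j))$ we have

$$\frac{\xi(z)}{2\varepsilon_k}=\pm\big(\phi_k(i_1)+\alpha i_1+\beta+j\big),$$

where $\alpha$ and $\beta$ do not depend on $l$ or $j$. By Lemma 4.1, we can choose $l$ and $j$ so that this number lies in $(0,1/(2k))$. Call the resulting point $z^k$ and put $w^k:=(z^k)'$.

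Then $0<\xi(z^k)<\varepsilon_k/k$. Since $|z^k-\hat w^k|=\xi(z^k)$, the point $z^k$ lies in $D$, hence in $Z_k$. Let $B_k$ be the closed ball of radius $\varepsilon_k$ around $w^k$.

Let $w$ be the common point of the balls $B_k$, and let $p:=\hat w\in U$. Then

$$|z^k-p|\le\xi(z^k)+(1+|a|)\,|w^k-w|\le(|a|+2)\varepsilon_k,$$

which proves the second claim.

For the first claim, let $k>k_0$ and let $z\in Z_k$ satisfy $\xi(z)\le0$. If $z'=w^k$, then $\xi(z^k)-\xi(z)$ is a positive integer multiple of $2\varepsilon_k$, so $\xi(z)\le-\varepsilon_k$. If $z'\ne w^k$, then

$$|z-p|\ge|z'-w|\ge\delta_k-\varepsilon_k\ge\delta_k/2,$$

so $|z-p|^2\ge\varepsilon_k$. Thus the claim holds for $k>k_0$ with any $L\ge1$. The sets $Z_k$ with $k\le k_0$ contain finitely many points, none of them a zero of $\xi$. A large enough $L$ handles these too. ∎

Let $f(z):=2-|z|^2$ and define

$$S:=\Big\{\frac{(z,1)}{f(z)}:z\in D\Big\}\ \cup\ \Big\{\frac{(z,1)}{f(z)+\varepsilon_k}:k\ge1,\ z\in Z_k\Big\}.\tag{4}$$

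This set avoids the origin. It is compact because each $Z_k$ is finite and $\varepsilon_k\to0$. It lies in the Lorentz cone $\Lambda:=\operatorname{cone}(D\times\{1\})$ and meets every ray of $\Lambda$. Let $e_m$ denote the $m$th unit vector of $\mathbb R^q$.

**Proposition 4.3.** *Let $S$ be given by (4) and let $R$ have rank $q$. Suppose a facet $F$ of $\operatorname{cone}R$ meets $\operatorname{int}\Lambda$, and $\operatorname{span}F$ contains neither $e_m$ nor any point $(z,1)$ with $z\in Z$. Then $\mathcal I(R)\ne\mathcal C(R)$.*

*Proof.* Let $\nu$ be an outer normal of $\operatorname{cone}R$ at $F$. Since $e_m\notin\operatorname{span}F$, we can scale it so that $|\nu_m|=1$. The function $\xi(z):=\nu^\top(z,1)$ and the set $U:=\{z\in\operatorname{int}D:(z,1)\in\operatorname{ri}F\}$ satisfy the hypotheses of Lemma 4.2. Take $p$, $L$, and $z^k$ from that lemma. The tangent to $f$ at $p$ is the affine function

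$$f_p(z):=2+|p|^2-2p^\top z=f(z)+|z-p|^2.$$

Define $y\in\mathbb R^q$ by $y^\top(z,1)=f_p(z)-L\xi(z)$, and let $c:=R^\top y$.

We first show that $c\in\mathcal C(R)$. For $x\in X(R,S)$, write $Rx=(z,1)/\mu$ as in (4). Then $\xi(z)\le0$, and $\mu$ equals either $f(z)$, or $f(z)+\varepsilon_k$ with $z\in Z_k$. By Lemma 4.2 (1),

$$c^\top x=\frac{f(z)+|z-p|^2+L|\xi(z)|}{\mu}\ge1.$$

Now suppose a finite sublinear $\rho$ satisfies $\rho\ge1$ on $S$ and $\rho(r_j)\le c_j=y^\top r_j$ for all $j$. Then $\rho(r)\le y^\top r$ on $\operatorname{cone}R$, so $\rho(z,1)\le f_p(z)$ for $z\in U$. Being finite and sublinear, $\rho$ is Lipschitz, say with constant $M$. The function $f_p$ is Lipschitz with constant $2$.

Let $\bar z^k$ be the zero of $\xi$ with the same first $m-1$ coordinates as $z^k$. Then $|z^k-\bar z^k|<\varepsilon_k/k$. Since $\bar z^k\to p$, we have $\bar z^k\in U$ for large $k$. For such $k$,

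$$f(z^k)+\varepsilon_k\ \le\ \rho(z^k,1)\ \le\ f_p(\bar z^k)+\frac{M\varepsilon_k}{k}\ \le\ f(z^k)+|z^k-p|^2+\frac{(M+2)\varepsilon_k}{k}.$$

By Lemma 4.2 (2), this gives $1\le(|a|+2)^2\varepsilon_k+(M+2)/k$, which is false for large $k$. Hence $c\notin\mathcal I(R)$. ∎

*Proof of Theorem 1.4.* Let $S$ be given by (4). We discard three sets of matrices:

1. those of rank less than $q$;
2. those in which some $q-1$ columns, together with $e_m$ or with a point $(z,1)$, $z\in Z$, have determinant zero;
3. those of rank $q$ for which $\operatorname{cone}R$ meets $\Lambda\setminus\{0\}$ but not $\operatorname{int}\Lambda$.

The first two sets lie in a countable union of zero sets of nonzero polynomials, so they are null.

The third set is semialgebraic, hence measurable. Let $R$ have rank $q$ and let $t<t'<1/n$. The vector $x'$ in (3) is strictly positive whenever $x\ge0$ is nonzero, and the map $R_{t'}$ is surjective. Therefore

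$$\operatorname{cone}R_t\setminus\{0\}\subset\operatorname{int}\operatorname{cone}R_{t'}.$$

So if $\operatorname{cone}R_t$ meets $\Lambda\setminus\{0\}$, then $\operatorname{cone}R_{t'}$ meets $\operatorname{int}\Lambda$. It follows that $R_t$ belongs to the third set for at most one $t$, and this set is null by Remark 2.1.

Let $R$ be a remaining matrix with $X(R,S)\ne\emptyset$. If $S\subset\operatorname{cone}R$, sufficiency follows from Theorem 1.1. Suppose $S\not\subset\operatorname{cone}R$. Since $\operatorname{cone}R$ is closed, it does not contain $\operatorname{int}\Lambda$. It does meet $\operatorname{int}\Lambda$, because it meets $S$ and $R$ is not in the third set. As $\operatorname{int}\Lambda$ is connected, it meets a facet $F$ of $\operatorname{cone}R$. The span of $F$ is generated by $q-1$ columns of $R$, so Proposition 4.3 applies, and sufficiency fails. ∎

In particular, consider the open set of matrices whose columns all lie in $\operatorname{int}\Lambda$. Each of them has $X(R,S)\neq\emptyset$ and $S\not\subset\operatorname{cone}R$, so sufficiency fails for almost all of them. Yet deleting countably many points from (4) leaves a semialgebraic cap, for which sufficiency holds almost everywhere by Theorem 1.3.
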